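\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{The Rate Region of General Exact-Repair Regenerating Codes\\ to Within Four Percent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An explicit outer bound is given for $(n,k,d)$ exact-repair regenerating codes, for all parameters and with no linearity assumption. It implies that space sharing among cascade codes always stores at least $96\%$ of the largest possible file. The redundancy of these codes, meaning the storage of $k$ nodes minus the file size, is shown to be within a factor of two of the minimum. This factor tends to one as the mode of the code grows, and it tends to one uniformly along the tradeoff curve as $k/(d-k+1)$ tends to zero or to infinity. Exact optimality is not proved.
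\end{abstract}

\section{Introduction}

The tradeoff between storage and repair bandwidth is given by the cut-set bound when repair is functional \cite{Dimakis}, but it is still unknown in general when repair is exact. In an $(n,k,d)$ exact-repair code, any $k$ of the $n$ nodes recover a file of size $B$, each node stores $\alpha$, and a lost node is rebuilt from $d$ messages of size $\beta$. Tian found the rate regions of the $(4,3,3)$ and $(5,4,4)$ codes by computation \cite{Tian433,Tian544}, and observed in the latter case that linear codes lose nothing. This leads to the question of how much arbitrary codes can gain over linear ones for general parameters.

The cascade codes of Elyasi and Mohajer \cite{Cascade} exist for every $(n,k,d)$, and were conjectured by them to be optimal. The tradeoff for \emph{linear} codes has recently been determined \cite{Linear}. For arbitrary codes, the conjecture is known for $k\leq3$ \cite{Sasidharan}, for $d=k$ \cite{TianKD}, and for $k=4$ \cite{MohajerK4}; outer bounds for other parameters appear in \cite{Duursma14,MohajerTandon,Sasidharan}. The cut-set bound can exceed the file size of a cascade code by a factor approaching $9/8$. Its estimate of the redundancy $kα-B$, which is the price paid for efficient repair, can be smaller than that of a cascade code by a factor of $k/3$. We know of no earlier bound for arbitrary codes that determines the redundancy within a constant factor for all parameters.

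In this paper we bound the possible gain of nonlinear codes for every $(n,k,d)$ and every point of the tradeoff. They can increase the file size by a factor of at most $25/24$, and can at most halve the redundancy. Their relative gain in redundancy vanishes when $k/(d+1)$ tends to one or to zero, and also along the curve as the mode grows. These results fall short of the conjecture itself, which we leave open.

The closest earlier work is Tian's converse for $d=k$ \cite{TianKD}, from which we take the idea of sampling an auxiliary variable independently at each helper. Mohajer \cite{MohajerK4} applied this sampling to the helpers outside a set of $k=4$ nodes, and the chain-rule comparison that we use goes back to Duursma \cite{Duursma15}. Our contribution is to optimize over the auxiliary variables and to vary the number of nodes being repaired. This gives a closed recursion, which a binomial distribution solves. A weighted form of the recursion then gives the sharp asymptotics for large modes.

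\section{The Approximate Rate Region of $(n,k,d)$ Regenerating Codes}
\label{sec:main}

Let $2\leq k\leq d<n$. The file $M$ is a finite random variable of entropy $B$. Node $i$ stores a function $W_i$ of $M$ with $H(W_i)\leq\alpha$, and any $k$ of the $W_i$ determine $M$. For every node $j$ and every set of $d$ other nodes, each of these helpers sends a function of its content, of entropy at most $\beta$, and these messages determine $W_j$. All functions are arbitrary. We write $x^+=\max(x,0)$ and
\[
r=d-k+1,\qquad \lambda=k/r .
\]
Let $X_m$ be binomial with $m$ trials and success probability $1/r$, and let $X=X_k$. Our outer bound is the following.

\begin{theorem}
\label{thm:bound}
For every integer $\ell\geq1$, every $(n,k,d)$ exact-repair code satisfies
\begin{equation}
c_\ell B\leq (c_\ell-\ell)(d+1)\alpha+\Big(kd-\binom k2\Big)\beta,
\qquad\text{where}\quad c_\ell=\binom{\ell+1}{2}-\E\binom{(\ell-X)^+}{2}.
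\label{eq:bound}
\end{equation}
\end{theorem}

When $d=k$ we have $X=k$, and (\ref{eq:bound}) gives the tight bounds of \cite{TianKD}. For $(5,4,4)$, the cases $\ell=2,3$ are the inequalities $5\alpha+10\beta\geq3B$ and $15\alpha+10\beta\geq6B$ of \cite{Tian544}.

For the inner bound we use the result of \cite{Cascade}. For every $(n,k,d)$ and every mode $\mu\in\{1,\dots,k\}$, there is a linear exact-repair code with
\begin{equation}
\alpha_\mu=\sum_{i=0}^{\mu}(d-k)^{\mu-i}\binom ki,\qquad
\beta_\mu=\sum_{i=1}^{\mu}(d-k)^{\mu-i}\binom{k-1}{i-1},\qquad
B_\mu=k\alpha_\mu-\binom{k}{\mu+1}.
\label{eq:cascade}
\end{equation}
The ratio $\beta_\mu/\alpha_\mu$ increases from $1/d$ to $1/r$. Outside this range of $\beta/\alpha$, mode $1$ or mode $k$ meets the cut-set bound, so we assume $r\beta\leq\alpha\leq d\beta$. There are then $\mu\in\{2,\dots,k\}$ and $x,x'\geq0$ with
\[
(\alpha,\beta)=x(\alpha_{\mu-1},\beta_{\mu-1})+x'(\alpha_\mu,\beta_\mu).
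\]
We call $\mu$ the mode of $(\alpha,\beta)$ and put $B^*=xB_{\mu-1}+x'B_\mu$. By space sharing, $(\alpha/B^*,\beta/B^*)$ lies in the closure of the achievable region.

\begin{theorem}
\label{thm:gap}
There is an absolute constant $C$ such that every $(n,k,d)$ exact-repair code with $r\beta\leq\alpha\leq d\beta$ satisfies
\begin{align}
B&\leq\tfrac{25}{24}\,B^*,\label{eq:gap1}\\
k\alpha-B&\geq\tfrac12\,(k\alpha-B^*),\label{eq:gap2}\\
k\alpha-B&\geq\Big(1-\frac{C\ln N}{\sqrt N}\Big)(k\alpha-B^*),
\qquad N=\max\Big\{\mu,\ \frac kr,\ \frac rk\Big\},\label{eq:gap3}
\end{align}
where $\mu$ is the mode of $(\alpha,\beta)$.
\end{theorem}

By (\ref{eq:gap1}), the normalized rate region contains the cascade region and is contained in that region scaled by $24/25$. By (\ref{eq:gap3}), if $d-k=o(k)$ then the minimum redundancy is $(1-o(1))(k\alpha-B^*)$ along the entire curve. This includes the points at which $\alpha/\beta$ is exponentially close to its minimum $r$. Table \ref{tab:example} shows a finite example.

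\begin{table}[ht]
\centering
\caption{File sizes for $(n,k,d)=(14,10,13)$. Theorem \ref{thm:bound} is applied with $\ell=\mu$ and rounded up.}
\label{tab:example}
\medskip
\begin{tabular}{|c|cc|ccc|}
\hline
$\mu$ & $\alpha$ & $\beta$ & Cascade code & Theorem \ref{thm:bound} & Cut-set bound\\
\hline
2 & 84 & 12 & 720 & 723.6 & 768\\
3 & 372 & 72 & 3510 & 3523.9 & 3624\\
4 & 1326 & 300 & 13008 & 13034.5 & 13134\\
5 & 4230 & 1026 & 42090 & 42119.8 & 42174\\
\hline
\end{tabular}
\end{table}

Theorem \ref{thm:bound} is proved in Section \ref{sec:converse}, inequality (\ref{eq:gap1}) in Section \ref{sec:size}, and the remaining two inequalities in Section \ref{sec:red}.

\section{A Converse Proof by Recursion}
\label{sec:converse}

We keep only $d+1=k+r$ of the nodes, so that each repair has a unique helper set. Let $S_{i\to j}$ be the message from node $i$ to node $j$; a set used as an index denotes the corresponding tuple. As in \cite{Tian433}, we concatenate independent copies of the code over all permutations of the nodes. This multiplies $\alpha$, $\beta$ and $B$ by a common factor, and makes the joint distribution invariant under permutations of the nodes, up to relabeling of the alphabets. Put
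\[
D=k\alpha-B\geq0,\qquad \gamma=\alpha-r\beta .
\]

The proof compares two families of functions of a real variable $t$. The first describes a single helper. For a node $i$ and a set $A$ of $p$ other nodes, let
\[
\phi_p(t)=\sup_U\Big\{\sum_{j\in A}I(S_{i\to j};U)-t\,I(W_i;U)\Big\},
\qquad \Phi_m(t)=\sum_{p=0}^{m-1}\phi_p(t),
\]
where $U$ ranges over finite random variables jointly distributed with $W_i$. Such functions are familiar from the Gray--Wyner problem \cite{GrayWyner}. By symmetry, $\phi_p$ does not depend on $i$ or $A$. It is finite, nonnegative, convex and nonincreasing, and $\phi_p(0)\leq p\beta$.

The second family describes a set $A$ of nodes with side information $Z$, which may be any finite random variable jointly distributed with $M$. Let
\begin{gather*}
g_j(A,Z)=I(W_j;S_{A\setminus\{j\}\to j},Z),\qquad
T(A,Z)=\sum_{j\in A}H(W_j)-H(W_A|Z),\\
\psi_m(t)=\sup_{|A|=m,\ Z}\Big\{\sum_{j\in A}g_j(A,Z)-t\,T(A,Z)\Big\}.
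\end{gather*}
Then $\psi_0=0$, and $\psi_m$ is nonincreasing because $T\geq0$. Removing one node from $A$ gives an upper bound on $\psi_m$.

\begin{prop}
\label{prop:remove}
Let $1\leq m\leq k$, $t\geq0$, $\Lambda\geq1$ and $\theta=(m-1+\Lambda)/m$. Then
\[
\theta\,\psi_m(t/\theta)\leq\psi_{m-1}(t)+\phi_{m-1}(t-\Lambda)-\phi_{m-1}(t).
\]
\end{prop}

\begin{proof}
Fix $A$ with $|A|=m$ and fix $Z$. Choose $i\in A$ with the largest $g_i(A,Z)$, and let $A'=A\setminus\{i\}$. Then
\begin{equation}
\theta\sum_{j\in A}g_j(A,Z)\leq\sum_{j\in A'}g_j(A,Z)+\Lambda\,g_i(A,Z).
\label{eq:greedy}
\end{equation}
Generate $U$ from $W_i$ by an arbitrary channel, conditionally independently of $(M,Z)$ given $W_i$. Put $Z'=(Z,U)$ and $V=(W_{A'},Z,U)$. Since $W_{A'}$ determines all messages sent from $A'$,
\begin{equation}
g_i(A,Z)\leq I(W_i;V),
\label{eq:r1}
\end{equation}
and for $j\in A'$,
\begin{align}
g_j(A,Z)\leq g_j(A,Z')&=g_j(A',Z')+I(W_j;S_{i\to j}\,|\,S_{A'\setminus\{j\}\to j},Z,U)\nonumber\\
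&\leq g_j(A',Z')+I(S_{i\to j};W_{A'},Z\,|\,U)\nonumber\\
&=g_j(A',Z')+I(S_{i\to j};V)-I(S_{i\to j};U).
\label{eq:r2}
\end{align}
The chain rule gives $T(A,Z)+I(W_A;U|Z)=T(A,Z')=T(A',Z')+I(W_i;V)$. Moreover $I(W_A;U|Z)\leq I(W_A,Z;U)=I(W_i;U)$. Hence
\begin{equation}
T(A,Z)\geq T(A',Z')+I(W_i;V)-I(W_i;U).
\label{eq:r3}
\end{equation}
Combining (\ref{eq:greedy})--(\ref{eq:r3}), and applying the definitions of $\psi_{m-1}$ to $(A',Z')$ and of $\phi_{m-1}$ to $V$, we get
\[
\theta\sum_{j\in A}g_j(A,Z)-t\,T(A,Z)\leq\psi_{m-1}(t)+\phi_{m-1}(t-\Lambda)
-\Big[\sum_{j\in A'}I(S_{i\to j};U)-t\,I(W_i;U)\Big].
\]
The bracket can be made arbitrarily close to $\phi_{m-1}(t)$. Taking the supremum over $A$ and $Z$ finishes the proof.
\end{proof}

Repeated use with $\Lambda=1$ gives
\begin{equation}
\psi_m(t)\leq\Phi_m(t-1)-\Phi_m(t),\qquad 0\leq m\leq k,\quad t\geq0.
\label{eq:upper}
\end{equation}
Larger values of $\Lambda$ are needed only in Proposition \ref{prop:large}. The recovery and repair requirements give a bound in the opposite direction.

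\begin{prop}
\label{prop:helpers}
For $0\leq m\leq k$ and $t\geq1$, we have $\psi_m(t)\geq m\gamma-tD+r\phi_m(t)$.
\end{prop}

\begin{proof}
Choose sets of nodes $A\subseteq K$ with $|A|=m$ and $|K|=k$, and let $R$ be the remaining $r$ nodes. For each $o\in R$, generate $U_o$ from $W_o$ by an arbitrary channel, using independent randomness for different $o$. Let $Z=(W_{K\setminus A},U_R)$ and $\alpha_0=H(W_1)$.

The $U_o$ are independent given $M$, so $I(M;U_R)\leq\sum_oI(W_o;U_o)$. As $W_K$ determines $M$,
\[
H(W_A|Z)=H(M|Z)\geq B-(k-m)\alpha_0-\sum_{o\in R}I(W_o;U_o).
\]
Thus $T(A,Z)\leq k\alpha_0-B+\sum_oI(W_o;U_o)$. For $j\in A$, the variables $S_{A\setminus\{j\}\to j}$, $Z$ and $S_{R\to j}$ determine $W_j$. Therefore
\[
g_j(A,Z)\geq\alpha_0-\sum_{o\in R}H(S_{o\to j}|U_o)\geq\alpha_0-r\beta+\sum_{o\in R}I(S_{o\to j};U_o).
\]
Optimizing each $U_o$ gives $\psi_m(t)\geq m(\alpha_0-r\beta)-t(k\alpha_0-B)+r\phi_m(t)$. The coefficient $m-tk$ of $\alpha_0$ is not positive, so $\alpha_0$ may be replaced by $\alpha$.
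\end{proof}

The two bounds form a recursion in $m$. To solve it, define for integers $t\geq0$
\[
P_m(t)=\E\binom{(t+1-X_m)^+}{2},\qquad Q_m(t)=\E\binom{(X_m-t)^+}{2}.
\]

\begin{prop}
\label{prop:solve}
For integers $0\leq m\leq k$ and $t\geq0$,
\begin{equation}
\Phi_m(t)\leq\Big[\binom{t+1}2-P_m(t)\Big]D+r\alpha Q_m(t)-\binom m2\frac{\gamma}{r}.
\label{eq:solve}
\end{equation}
Consequently, for integers $0\leq t\leq u$,
\begin{equation}
\Big[\binom{u+1}2-P_k(t)\Big]D\ \geq\ G_{t,u}:=(u-t)k\gamma+\binom k2\frac\gamma r-r\alpha Q_k(t).
\label{eq:G}
\end{equation}
\end{prop}

\begin{proof}
Since $\Phi_{m+1}=\Phi_m+\phi_m$, Proposition \ref{prop:helpers} and (\ref{eq:upper}) give, for $t\geq1$,
\begin{equation}
\Phi_{m+1}(t)\leq\Big(1-\frac1r\Big)\Phi_m(t)+\frac1r\Phi_m(t-1)+\frac{tD-m\gamma}{r}.
\label{eq:rec}
\end{equation}
Conditioning on the last trial shows that $P_{m+1}(t)=(1-\frac1r)P_m(t)+\frac1rP_m(t-1)$, and likewise for $Q$. Hence the right side of (\ref{eq:solve}) satisfies (\ref{eq:rec}) with equality. For $m=0$ it equals $0=\Phi_0(t)$. For $t=0$ it equals $\binom m2\beta\geq\Phi_m(0)$, because $Q_m(0)=\binom m2/r^2$. Induction on $m$ proves (\ref{eq:solve}).

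Next, Proposition \ref{prop:helpers} and (\ref{eq:upper}) give $k\gamma-iD\leq\Phi_k(i-1)-\Phi_k(i)$ for $i\geq1$. Sum this over $t<i\leq u$, drop $\Phi_k(u)\geq0$, and apply (\ref{eq:solve}) to $\Phi_k(t)$. The result is (\ref{eq:G}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bound}]
Take $t=\ell-1$ and $u=\ell$ in (\ref{eq:G}), so that the coefficient of $D$ is $c_\ell$. We have
\[
P_k(t)+Q_k(t)=\E\,\frac{(X-t)(X-t-1)}2=\binom k2\frac1{r^2}-\frac{tk}{r}+\binom\ell2,
\]
and thus $rQ_k(t)=\binom k2/r-tk+r(c_\ell-\ell)$. Substitution gives
\[
c_\ell(D+r\alpha)\geq\ell(k+r)\alpha-\Big(kr+\binom k2\Big)\beta .
\]
This is (\ref{eq:bound}), since $D+r\alpha=(d+1)\alpha-B$ and $kr+\binom k2=kd-\binom k2$.
\end{proof}

\section{The Gap in File Size}
\label{sec:size}

If $r=1$ then $B\leq B^*$ by \cite{TianKD}, and Theorem \ref{thm:gap} follows. From now on $r\geq2$. The probabilities $p_i=\Pr(X=i)$ satisfy
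\begin{equation}
(r-1)(i+1)p_{i+1}=(k-i)p_i .
\label{eq:balance}
\end{equation}
All our statements are homogeneous, so we multiply the parameters (\ref{eq:cascade}) of mode $\nu$ by $(r-1)^{k-\nu}/r^k$ and keep their names. With $D_\nu=k\alpha_\nu-B_\nu$ and $\gamma_\nu=\alpha_\nu-r\beta_\nu$, they become
\begin{equation}
\alpha_\nu=\sum_{i\leq\nu}p_i,\qquad k\beta_\nu=\sum_{i\leq\nu}ip_i,\qquad
D_\nu=(r-1)p_{\nu+1},\qquad k\gamma_\nu=(\nu+1)D_\nu .
\label{eq:modes}
\end{equation}
The last identity is the sum of (\ref{eq:balance}) over $i\leq\nu$.

Between two consecutive modes, both $B^*$ and the bound (\ref{eq:bound}) are linear in $(\alpha,\beta)$. Inequality (\ref{eq:gap1}) therefore follows from the next two propositions, applied with $t=\mu-1$. The first computes the gap at the two ends of a segment, and the second bounds it.

\begin{prop}
\label{prop:excess}
Let $1\leq t<k$ and $\nu\in\{t,t+1\}$. At $(\alpha_\nu,\beta_\nu)$, the upper bound on $B$ given by (\ref{eq:bound}) with $\ell=t+1$ equals
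\[
B_\nu+\frac{P_k(t)\,\sigma_\nu}{c_{t+1}},\qquad\text{where}\quad\sigma_\nu=(k+1)\sum_{j>\nu}\frac{p_j}{j+1}.
\]
\end{prop}

\begin{proof}
Multiply (\ref{eq:balance}) by $i/2$ and sum over $i\leq\nu$. This gives
\[
r\sum_{i\leq\nu}\binom i2p_i=\binom k2\beta_\nu-\binom{\nu+1}2D_\nu .
\]
The polynomial $(i-t)(i-t-1)/2=\binom i2-ti+\binom\ell2$ vanishes at $t$ and $t+1$. Its sum against $p_i$ over $i\leq\nu$ is therefore $P_k(t)$, and
\[
rP_k(t)=\binom k2\beta_\nu-\binom{\nu+1}2D_\nu-trk\beta_\nu+r\binom\ell2\alpha_\nu .
\]
For both values of $\nu$ we have $\binom{\nu+1}2=\ell(\nu+1)-\binom{\ell+1}2$. Put $\Delta=D_\nu+r\alpha_\nu=(d+1)\alpha_\nu-B_\nu$. Using the last identity in (\ref{eq:modes}), we obtain
\[
\ell(d+1)\alpha_\nu-\Big(kd-\binom k2\Big)\beta_\nu=\binom{\ell+1}2\Delta-rP_k(t)=c_\ell\Delta-P_k(t)(r-\Delta).
\]
So the bound exceeds $B_\nu$ by $P_k(t)(r-\Delta)/c_\ell$. Finally, $r-\Delta=\sum_{j>\nu}\big(p_j+(r-1)p_{j+1}\big)=\sigma_\nu$ by (\ref{eq:balance}).
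\end{proof}

\begin{prop}
\label{prop:24}
For $1\leq t<k$ and $\nu\in\{t,t+1\}$, we have $24P_k(t)\sigma_\nu\leq c_{t+1}B_\nu$.
\end{prop}

\begin{proof}
Let $\kappa=(k+1)/k$. By (\ref{eq:balance}) and (\ref{eq:modes}), $B_\nu/k=\sum_{i<\nu}p_i+\frac{\kappa\nu}{\nu+1}p_\nu$, where $\frac{\kappa\nu}{\nu+1}\leq1$. Thus $B_\nu$ increases with $\nu$ while $\sigma_\nu$ decreases, and it suffices to treat $\nu=t$. Let $X'$ be an independent copy of $X$. The claim is then $24\,\E\Theta\leq\E\Omega$, where
\begin{align*}
\Theta&=\frac{\kappa}{X'+1}\binom{t+1-X}{2}\ind\{X<t<X'\},\\
\Omega&=\Big(\ind\{X<t\}+\frac{\kappa t}{t+1}\ind\{X=t\}\Big)\Big(\binom{t+2}2-\binom{(t+1-X')^+}{2}\Big)\geq0 .
\end{align*}

For an integer $z>t$, let $I=\min(t,z-t)$ and $J=\max(t,z-t)$, and consider the event $\{X+X'=z,\ X\leq I\}$. These events are disjoint, and $\Theta$ vanishes outside their union. Fix one of positive probability, and let $\E_z$ denote expectation conditioned on it. Write $X=I-Y$ and $X'=J+Y$, and let $\pi_y$ be the conditional probability that $Y=y$. Since $\pi_y$ is proportional to $\binom k{I-y}\binom k{J+y}$ and $J\geq I$,
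\begin{equation}
\kappa(J+y+1)\pi_{y+1}\leq(I-y)\pi_y,\qquad 0\leq y\leq I.
\label{eq:ratio}
\end{equation}
Multiplying by $y+1$ and summing gives
\begin{equation}
\kappa\,\E_z[(J+Y)Y]\leq I+(I-1)\E_zY-\E_zY^2 .
\label{eq:second}
\end{equation}

\emph{The case $z\geq2t$.} Here $I=t$, and on the event we have $\Omega\geq\kappa t(t+2)/2$ and $\Theta\leq\kappa\binom{Y+1}2/(J+2)$. By (\ref{eq:second}), $\E_z[2Y^2+(J-t+1)Y]\leq t$. So $\E_z\binom{Y+1}2$ is at most $t/3$ if $J=t$, and at most $t/4$ if $J>t$. In these two situations,
\[
\frac{\E_z\Theta}{\E_z\Omega}\leq\frac{2}{3(t+2)^2}\qquad\text{and}\qquad
\frac{\E_z\Theta}{\E_z\Omega}\leq\frac{1}{2(t+2)(t+3)},
\]
respectively. The ratio is thus at most $1/24$, except possibly when $t=1$ and $z=2$.

\emph{The case $t<z<2t$.} Here $J=t$ and $I=t-v$ with $1\leq v\leq t-1$. On the event, $\Omega=\binom{t+2}2$ and
\[
2(t+2)\Theta\leq\kappa(v+Y)(v+Y+1)\ind\{Y\geq1\}
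\leq\kappa v(v+1)\ind\{Y\geq1\}+\frac{2v+2}{v+2}\,\kappa Y(Y+v+1).
\]
Summing (\ref{eq:ratio}) gives $\kappa(1-\pi_0)\leq I/(t+1)\leq I/(v+2)$, and (\ref{eq:second}) gives $\kappa\,\E_z[Y(Y+v+1)]\leq I$. Hence
\[
\frac{\E_z\Theta}{\E_z\Omega}\leq\frac{(v+1)(t-v)}{(t+1)(t+2)^2}.
\]
The right side is $1/24$ for $t=2$. For $t\geq3$ it is at most $(t+1)/(4(t+2)^2)\leq1/25$.

This proves the claim for $t\geq2$. For $t=1$, it remains to treat the outcomes with $X+X'\leq3$. Put $a_i=p_i/p_0$ and $y=a_1$, so that $a_2=(1-\frac1k)y^2/2$ and $a_3=(1-\frac2k)ya_2/3$. The outcomes with $X+X'=1,2,3$ contribute to $\E[\Omega-24\Theta]/p_0^2$ the amounts
\[
(3+\kappa)y\geq4y,\qquad
3a_2+\tfrac32\kappa y^2-8\kappa a_2\geq-y^2,\qquad
3a_3+\tfrac32\kappa ya_2-6\kappa a_3\geq\tfrac12ya_2\geq\tfrac18y^3,
\]
respectively. Their sum is at least $y\big((y-4)^2+16\big)/8>0$.
\end{proof}

\section{The Gap in Redundancy}
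\label{sec:red}

Write $D^*=k\alpha-B^*$. Between modes $\mu-1$ and $\mu$, both $D^*$ and $G_{t,u}$ are linear in $(\alpha,\beta)$, so they can be compared by checking these two modes. We begin with some estimates for the binomial tail.

\begin{prop}
\label{prop:tail}
Let $1\leq\nu\leq k$, $Y_\nu=(X-\nu)^+$ and $w_\nu=\E[Y_\nu(Y_\nu-1)]/\E Y_\nu$, with $w_k=0$. Then
\begin{equation}
w_\nu\leq\frac{k-1}{r},\qquad (w_\nu+\nu-\lambda)(w_\nu+2)\leq2\nu .
\label{eq:w}
\end{equation}
If $\beta/\alpha\leq\beta_\nu/\alpha_\nu$, then $r\alpha\,\E Y_\nu\leq k\gamma$ and $r\alpha Q_k(\nu)\leq k\gamma w_\nu/2$. In that case, for $u\geq\nu$,
\begin{equation}
G_{\nu,u}\geq(u-\nu)k\gamma,\qquad G_{\nu-1,u}=G_{\nu,u}+k\gamma-r\alpha\,\E Y_\nu\geq(u-\nu)k\gamma .
\label{eq:Gest}
\end{equation}
\end{prop}

\begin{proof}
Write $Y=Y_\nu$ and $w=w_\nu$. For (\ref{eq:w}) we may assume $\nu<k$. Given the time of the $\nu$th success, $Y$ is binomial with at most $k$ trials. This proves $w\leq(k-1)/r$. Next,
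\[
\E[X(X-\nu-1)^+]=\lambda\,\E(X_{k-1}-\nu)^+\leq\lambda\,\E Y .
\]
The left side is $\E[Y(Y-1)]+\nu(\E Y-\Pr(Y\geq1))$, so $w+\nu-\lambda\leq\nu\Pr(Y\geq1)/\E Y$. The tail probabilities of a binomial variable form a log-concave sequence. Hence
\[
\frac{w+2}{2}\,\E Y=\sum_{i,j\geq0}\Pr(Y\geq1+i+j)
\leq\sum_{i,j\geq0}\frac{\Pr(Y\geq1+i)\Pr(Y\geq1+j)}{\Pr(Y\geq1)}=\frac{(\E Y)^2}{\Pr(Y\geq1)},
\]
and the second part of (\ref{eq:w}) follows.

If $\beta/\alpha\leq\beta_\nu/\alpha_\nu$, then (\ref{eq:modes}) gives $k\beta/\alpha\leq\E[X\,|\,X\leq\nu]\leq\E\min(X,\nu)=\lambda-\E Y$. This is $r\alpha\,\E Y\leq k\gamma$. The other claims follow from $Q_k(\nu)=w\,\E Y/2$, from $Q_k(\nu-1)=Q_k(\nu)+\E Y$, and from $w\leq(k-1)/r$.
\end{proof}

\begin{prop}
\label{prop:three}
Under the assumptions of Theorem \ref{thm:gap},
\[
D\geq\max\Big\{\frac{\mu+1}{2\mu+1},\ 1-\lambda,\ 1-\frac{2\mu}{\lambda}\Big\}\,D^* .
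\]
In particular, (\ref{eq:gap2}) holds.
\end{prop}

\begin{proof}
Each of the three bounds comes from one instance of (\ref{eq:G}).

First take $(t,u)=(\mu-1,2\mu)$. By (\ref{eq:Gest}), $G_{t,u}$ is at least $(\mu+1)k\gamma$ at mode $\mu-1$ and at least $\mu k\gamma$ at mode $\mu$. By (\ref{eq:modes}), both values equal $\mu(\mu+1)D^*$. Hence $\mu(2\mu+1)D\geq\mu(\mu+1)D^*$.

For the second bound assume $\lambda<1$, and take $(t,u)=(\mu-1,\mu)$. The coefficient of $D$ is $c_\mu\leq\mu+(\mu-1)\lambda$, because $\binom\mu2-\binom{(\mu-X)^+}2\leq(\mu-1)X$. At mode $\mu-1$ we have $G_{t,u}\geq k\gamma=\mu D^*$. The Cauchy--Schwarz inequality and (\ref{eq:w}) give $\E Y_\mu\leq(1+w_\mu)\Pr(X>\mu)\leq(1+\lambda)\Pr(X>\mu)$. So at mode $\mu$,
\[
\frac{k\gamma}{r\alpha}=\lambda-\E[X\,|\,X\leq\mu]\geq\E\big[(X-\lambda)\ind\{X>\mu\}\big]
=\E Y_\mu+(\mu-\lambda)\Pr(X>\mu)\geq\frac{\mu+1}{1+\lambda}\,\E Y_\mu ,
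\]
and therefore $G_{t,u}\geq k\gamma-r\alpha\,\E Y_\mu\geq(\mu-\lambda)D^*$. Thus $(\mu+(\mu-1)\lambda)D\geq(\mu-\lambda)D^*$, which implies $D\geq(1-\lambda)D^*$.

For the third bound assume $\mu\leq\lambda/2$, and take $(t,u)=(0,\mu)$. This gives $\binom{\mu+1}2D\geq\mu k\gamma-\binom k2\beta$. At a mode $\nu\in\{\mu-1,\mu\}$ we have $k\beta\leq\nu\alpha$, and hence $\alpha\leq\gamma/(1-\mu/\lambda)\leq(1+2\mu/\lambda)\gamma$. At both modes, therefore,
\[
\mu k\gamma-\binom k2\beta\geq(\nu+1)\Big(\mu-\frac\nu2-\frac{\nu\mu}\lambda\Big)D^*
\geq\binom{\mu+1}2\Big(1-\frac{2\mu}\lambda\Big)D^* .\qedhere
\]
\end{proof}

It remains to treat large modes. If $\gamma=0$ then $D^*=0$, and there is nothing to prove. Otherwise $D^*>0$, so $D>0$, and we can put $\rho=k\gamma/D$. By (\ref{eq:modes}), $D^*\leq k\gamma/\mu$, so that
\begin{equation}
D/D^*\geq\mu/\rho\geq1-(\rho-\mu)/\mu .
\label{eq:rho}
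\end{equation}
We may assume $\rho\geq\mu$. Take $t=\mu$ and $u=\lfloor\rho\rfloor$ in (\ref{eq:G}), drop $P_k(t)$, and divide by $k\gamma$. Since $u-\binom{u+1}2/\rho\geq(\rho-1)/2$, Proposition \ref{prop:tail} gives $\rho\leq2\mu+1-(k-1)/r+w_\mu$. With (\ref{eq:w}), this yields
\begin{equation}
\rho\leq2\mu+1,\qquad \rho\leq\mu+2+(\mu-\lambda)^++\sqrt{2\mu},\qquad
\rho\leq\mu+4\ \text{ if }\lambda\geq2\mu .
\label{eq:rhoest}
\end{equation}

When $\mu$ is much larger than $\lambda$, these estimates lose a factor of nearly two, owing to the term $tD$ in (\ref{eq:rec}). We remove this loss with the weight $\Lambda$ in Proposition \ref{prop:remove}, which confines the argument to sets of nearly $k$ nodes.

\begin{prop}
\label{prop:large}
Under the assumptions of Theorem \ref{thm:gap}, if $\gamma>0$ then $\rho\leq\mu+109\sqrt\mu\ln\mu+12$.
\end{prop}

\begin{proof}
Let $h=\sqrt\mu\ln\mu$ and $\delta=\mu-\lambda$. By (\ref{eq:rhoest}) we may assume $\mu\geq36^2$ and $\delta>h$. Set
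\[
L=\Big\lfloor\frac{kh}{2\delta}\Big\rfloor,\qquad m_0=k-L,\qquad \tau_0=\frac{\mu+h+4}{k},\qquad
\eta=\frac{9\ln\mu}{L},\qquad q=\frac1{1+\eta}.
\]
As $h<\delta<k$, we have $kh/(4\delta)\leq L\leq k/2$. It follows that
\begin{equation}
\eta\leq\frac{36\,\delta\ln\mu}{kh}\leq1,\qquad \eta m_0\geq1,\qquad q^{L/2}\leq2^{-\eta L/2}\leq\mu^{-3}.
\label{eq:params}
\end{equation}
For $m_0\leq m\leq k$, write $\bar\psi_m(\tau)=\psi_m(\tau m)/m$ and $\bar\phi_m(\tau)=\phi_m(\tau m)/m$.

\emph{Step 1: an initial bound.} Fix such an $m$, and let $t=\lceil m/r+\delta\rceil$. Then $1\leq t\leq\mu$. Also $t+1\leq\tau_0m$, because
\[
\tau_0m-\frac mr=\frac mk(\delta+h+4)\geq\Big(1-\frac{h}{2\delta}\Big)(\delta+h)+2\geq\delta+2 .
\]
Let $F(y)=y(y-1)/2$ for $y\geq1$, and $F(y)=0$ otherwise. This function is convex and nondecreasing. Applying Jensen's inequality to the last $k-m$ trials gives
\[
Q_k(\mu)=\E F(X_k-\mu)\geq\E F(X_m-m/r-\delta)\geq Q_m(t).
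\]
We now use (\ref{eq:upper}), (\ref{eq:solve}) and Proposition \ref{prop:tail}, together with $w_\mu\leq\lambda<\mu$ and $k\gamma\leq(2\mu+1)D$. They give
\[
\psi_m(\tau_0m)\leq\psi_m(t+1)\leq\Phi_m(t)\leq\binom{\mu+1}2D+\frac{k\gamma w_\mu}2\leq2\mu^2D .
\]
Since $m\geq k/2$, we conclude that
\begin{equation}
\bar\psi_m(\tau)\leq\Gamma:=4\mu^2D/k\qquad\text{for }\tau\geq\tau_0\text{ and }m_0\leq m\leq k.
\label{eq:initial}
\end{equation}

\emph{Step 2: geometric decay.} Let $\nabla_p(\tau)=\bar\phi_p(\tau-\eta)-\bar\phi_p(\tau)$. For $m>m_0$, apply Proposition \ref{prop:remove} with $\Lambda=\eta(m-1)\geq1$ and $t=\tau(m-1)/q$. It reads
\[
\bar\psi_m(\tau)\leq q\big[\bar\psi_{m-1}(\tau/q)+\nabla_{m-1}(\tau/q)\big].
\]
Iterating down to $m_0$ and using (\ref{eq:initial}), we get for $\tau\geq\tau_0$
\begin{equation}
\bar\psi_m(\tau)\leq q^{m-m_0}\Gamma+\sum_{p=m_0}^{m-1}q^{m-p}\,\nabla_p\big(\tau(1+\eta)^{m-p}\big).
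\label{eq:unroll}
\end{equation}
As $\bar\phi_p$ is convex and nonincreasing, $\nabla_p$ is nonnegative and nonincreasing. Using also $(1+\eta)^i\geq1+i\eta$ and $\bar\phi_p\geq0$, we have
\[
\sum_{i\geq1}\nabla_p\big(\tau(1+\eta)^i\big)\leq\frac1{\tau\eta}\int_\tau^\infty\nabla_p(x)\,dx
\leq\frac1{\tau\eta}\int_{\tau-\eta}^{\tau}\bar\phi_p(x)\,dx\leq\frac{\bar\phi_p(\tau-\eta)}{\tau}.
\]
Let $\omega_{m_0},\dots,\omega_k$ be the probability weights with $\omega_m$ proportional to $q^{k-m}$, and put $\Psi=\sum_m\omega_m\bar\psi_m$. Then $\omega_mq^{m-p}=\omega_p$, and the inequality of arithmetic and geometric means gives $(L+1)\omega_{m_0}\leq q^{L/2}$. Averaging (\ref{eq:unroll}) therefore gives
\[
\Psi(\tau)\leq\mu^{-3}\Gamma+\frac1\tau\sum_{p=m_0}^k\omega_p\,\bar\phi_p(\tau-\eta).
\]
Suppose that $\tau_0+\eta\leq\tau\leq\gamma/D$. Proposition \ref{prop:helpers} then shows that $0\leq r\bar\phi_p(\tau-\eta)\leq\bar\psi_p(\tau-\eta)$. Moreover $1/(r\tau)\leq\lambda/\mu\leq e^{-\delta/\mu}$. Hence
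\begin{equation}
\Psi(\tau)\leq\mu^{-3}\Gamma+e^{-\delta/\mu}\,\Psi(\tau-\eta).
\label{eq:decay}
\end{equation}

\emph{Step 3: iteration.} Let $j=\lceil2\mu\ln\mu/\delta\rceil$, so that $j\leq3\mu\ln\mu/\delta\leq\mu$, and let $\tau_1=\tau_0+j\eta$. If $\tau_1\leq\gamma/D$, we apply Proposition \ref{prop:helpers}, then (\ref{eq:decay}) $j$ times, and then (\ref{eq:initial}). This gives
\[
\gamma-\tau_1D\leq\Psi(\tau_1)\leq(j\mu^{-3}+\mu^{-2})\Gamma\leq8D/k .
\]
So $\rho\leq k\tau_1+8$, which also holds trivially if $\tau_1>\gamma/D$. By (\ref{eq:params}), $kj\eta\leq108\mu(\ln\mu)^2/h=108h$. Therefore $\rho\leq\mu+109h+12$.
\end{proof}

\begin{proof}[Proof of (\ref{eq:gap3})]
If $N=1/\lambda$, Proposition \ref{prop:three} gives $1-D/D^*\leq1/N$. If $\lambda\geq2\mu$, then $N=\lambda$, and Proposition \ref{prop:three}, (\ref{eq:rho}) and (\ref{eq:rhoest}) give
\[
1-D/D^*\leq\min\{2\mu/\lambda,\ 4/\mu\}\leq\sqrt{8/N}.
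\]
In the remaining case $N/2\leq\mu\leq N$, and the claim follows from (\ref{eq:rho}) and Proposition \ref{prop:large}. This completes the proof of Theorem \ref{thm:gap}.
\end{proof}

\section{Conclusion}

For every $(n,k,d)$, the rate region of exact-repair regenerating codes has been determined to within four percent, and the minimum redundancy to within a factor of two, without assuming linearity. A nonlinear code could reduce the redundancy of cascade codes by a fixed fraction only at bounded modes and with $k/(d+1)$ bounded away from zero and one. Our bounds do not in general meet the cascade region when $d>k$, and whether nonlinear codes give any improvement at all remains open.

\begin{thebibliography}{99}

\bibitem{Dimakis}
A.~G. Dimakis, P.~B. Godfrey, Y.~Wu, M.~J. Wainwright, and K.~Ramchandran, ``Network coding for distributed storage systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~9, pp.~4539--4551, 2010.

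\bibitem{Tian433}
C.~Tian, ``Characterizing the rate region of the $(4,3,3)$ exact-repair regenerating codes,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~32, no.~5, pp.~967--975, 2014.

\bibitem{Tian544}
C.~Tian, ``A note on the rate region of exact-repair regenerating codes,'' arXiv:1503.00011.

\bibitem{Cascade}
M.~Elyasi and S.~Mohajer, ``Cascade codes for distributed storage systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~12, 2020.

\bibitem{Linear}
``Exact storage--repair-bandwidth tradeoff for linear exact-repair regenerating codes,'' arXiv:2612.41270.

\bibitem{Sasidharan}
B.~Sasidharan, N.~Prakash, M.~N. Krishnan, M.~Vajha, K.~Senthoor, and P.~V. Kumar, ``Outer bounds on the storage-repair bandwidth tradeoff of exact-repair regenerating codes,'' arXiv:1606.04467.

\bibitem{TianKD}
C.~Tian, ``Exact storage--repair-bandwidth tradeoff for $(n,k,d=k)$ exact-repair regenerating codes,'' arXiv:2611.40189.

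\bibitem{MohajerK4}
S.~Mohajer, ``Information-theoretic optimality of cascade codes for $k=4$,'' arXiv:2612.31956.

\bibitem{Duursma14}
I.~M. Duursma, ``Outer bounds for exact repair codes,'' arXiv:1406.4852.

\bibitem{MohajerTandon}
S.~Mohajer and R.~Tandon, ``New bounds on the $(n,k,d)$ storage systems with exact repair,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2015.

\bibitem{Duursma15}
I.~M. Duursma, ``Shortened regenerating codes,'' arXiv:1505.00178.

\bibitem{GrayWyner}
R.~M. Gray and A.~D. Wyner, ``Source coding for a simple network,'' \emph{Bell Syst. Tech. J.}, vol.~53, no.~9, pp.~1681--1721, 1974.

\end{thebibliography}

\end{document}
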